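\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pn}[1]{\|#1\|_{\circ}}

\begin{document}
\title{FedDDA: Lossless Framework for Federating \\ Arbitrary Gradient Methods via Dyadic Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
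Federated learning (FL) saves communication through local steps, and it pays for them by changing the optimizer. Existing frameworks for adaptive methods freeze the preconditioner, average it, or move it to the server, and each resulting algorithm needs its own analysis. In this paper, we show that the optimizer can be left unchanged, and we determine what this costs. Consider any optimizer, possibly constrained or discontinuous, that takes $T$ steps using gradients of the global loss with $\N(0,\sigma^2I_d)$ noise. We propose \textbf{FedDDA}, a framework that reproduces the law of its entire trajectory, up to total variation distance $\gamma$, in
\[
O\Big(\big(1+T^{1/3}(\delta\ell/\sigma)^{2/3}\big)\log(T/\gamma)\Big)
\]
expected communication rounds. Here $\ell$ is the expected path length, and $\delta$ is the smoothness constant or the second-order heterogeneity. Each round averages one vector, the optimizer is a black box, and the leading term of the gradient complexity has linear speed-up in the number of clients. The number of rounds is optimal up to logarithmic factors. The lower bound holds already for gradient descent if clients answer gradient queries, and it holds for a worst-case optimizer even if they have unlimited computation and send arbitrary messages of polynomial length.
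\end{abstract}

\section{Introduction}
In Federated Learning, clients minimize the average of their losses while keeping their data, and the number of communication rounds is the main cost. FedAvg~\cite{fedavg} lowers this number by taking several gradient steps between synchronizations. The same recipe is delicate for adaptive methods such as Adam~\cite{adam}. Their updates are nonlinear in the gradients, and averaging independent local copies can diverge~\cite{localams}.

Several frameworks address this difficulty. FedAdam~\cite{fedadam} adapts only on the server. MIME~\cite{mime} aims to mimic a centralized optimizer, and holds the optimizer state fixed during each round. Li, Huang and Huang~\cite{fedda} asked for a general framework for adaptive methods that also covers constraints. They observed that gradients (dual states) can be averaged safely, whereas parameters (primal states) are nonlinear functions of them. Their framework, FedDA, therefore gives all clients one frozen adaptive matrix, averages dual states, and restarts at every round.

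Each of these frameworks produces a new algorithm, and what is proved for it is a convergence rate. Other properties of the centralized optimizer have to be established again: its tail bounds, its escape from saddle points, the solution it selects, the privacy of its output. The strongest possible framework would preserve all of them at once. This leads to our question: \emph{how many rounds are needed to run the centralized optimizer itself?}

We answer it for optimizers driven by gradients with Gaussian noise. We start from the primal-dual view of~\cite{fedda}. An optimizer sees the loss only through its dual states, so it suffices to give these the correct law. We write the part of the gradient that is unknown locally as a sum of corrections, each constant on a dyadic interval of time. A correction that is small compared with the noise averaged over its interval hardly changes the law of that average. It can then be skipped on most runs, provided that it is compensated on the others.

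\begin{table}[t]
\centering
\caption{Rounds needed to reproduce $T$ steps of an optimizer within total variation distance $\gamma\le1/10$. Here $\RR=T^{1/3}(\delta\ell/\sigma)^{2/3}$, and we display the regime $1\ll\RR\le T$.}
\label{tab:1}
\begin{tabular}{l|c|c}\toprule
\textbf{Protocol} & \textbf{Rounds} & \textbf{Reference}\\\hline
Synchronize at every step & $T$ & \\
Gradient queries on any fixed schedule & $\Omega(\min\{T,\RR^{3/2}/\gamma\})$ & Proposition~\ref{prop:more}\\
\textbf{FedDDA (this paper)} & $O(\RR\log(T/\gamma))$ & Theorem~\ref{thm:main}\\\midrule
Any protocol based on gradient queries & $\Omega(\RR)$ & Theorem~\ref{thm:query}\\
Any protocol with polynomially many bits & $\tilde\Omega(\RR)$ & Theorem~\ref{thm:comm}\\\bottomrule
\end{tabular}
\end{table}

We call the framework \textbf{FedDDA}, for \textbf{Fed}erated \textbf{D}yadic \textbf{D}ual \textbf{A}veraging. Our \textbf{contributions} are the following (see also Table~\ref{tab:1}):
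\begin{itemize}
\item[(i)] \textbf{FedDDA} reproduces the trajectory law of every optimizer with $\tilde O(1+\RR)$ rounds, where $\RR=T^{1/3}(\delta\ell/\sigma)^{2/3}$. It needs no convexity, no bound on gradient dissimilarity, and no continuity of the optimizer. The adaptive matrix may change at every local step.
\item[(ii)] We prove matching lower bounds on the rounds and on the leading term of the gradient complexity. We also show that a fixed query schedule is polynomially worse in $\RR$ and exponentially worse in its dependence on $\gamma$.
\item[(iii)] For the constrained adaptive momentum methods of~\cite{fedda}, the unmodified centralized method reaches an $\epsilon$-stationary point in $\tilde O(\epsilon^{-1})$ rounds, with a factor $(d\delta^2/L^2)^{1/3}$, where $L$ is the smoothness constant.
\end{itemize}
The new guarantee is fidelity. If a stationary point is all that is wanted, specialized algorithms have better dependence on the dimension and better gradient complexity~\cite{patel}. Some noise is indispensable: as $\sigma\to0$, our lower bounds become $\Omega(T)$.

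\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm, and $\pn{\cdot}$ is a fixed seminorm on the parameter space, Euclidean unless stated otherwise. For a random vector, $\|V\|_p=(\E\|V\|^p)^{1/p}$. $\TV$ is total variation distance. $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and a tilde also hides logarithms.

\section{Related Works}
\textbf{Optimization Algorithms in Federated Learning.} SCAFFOLD~\cite{scaffold} corrects local gradients with periodically refreshed control variates, and ProxSkip~\cite{proxskip} communicates at random times. DANE~\cite{dane} and the method of~\cite{patel} need fewer rounds when the local Hessians are similar. For adaptive methods, in addition to~\cite{fedadam,localams,mime,fedda}, Cheng and Glasgow~\cite{cheng} proved benefits of local steps for Adam, and~\cite{liu,suntao} studied the mismatch between local and global preconditioners. These results control an optimization error. Guarantees in distribution are known for particular targets, such as Gibbs algorithms~\cite{bermudez} and federated Hamiltonian Monte Carlo~\cite{liang}. We know of no earlier bound for the trajectory law of an arbitrary optimizer.

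\textbf{Simulation in the Non-distributed Setting.} Our construction combines two known tools. The first is rejection sampling with a Poisson number of unbiased estimates. It goes back to the exact simulation of diffusions~\cite{beskos}, and it was developed into first-order rejection sampling by Chen, Chewi, Daskalakis and Rakhlin~\cite{fors}. Algorithm~\ref{alg:draw} is that sampler, specialized to a Gaussian shift. The second is the binary tree of continual counting~\cite{dwork,chan}, which was applied to gradient differences in~\cite{asi}. Evaluating fine levels rarely is also the principle of randomized multilevel Monte Carlo~\cite{rhee}, which preserves a mean rather than a law. Speculative decoding~\cite{leviathan} and protocol compression~\cite{bbcr} simulate general sequential processes, but they check proposed segments and discard the rejected ones. What is new here is to assign each level of the tree its own share of the noise. Most gradients are then never evaluated, and the optimizer is never rewound. Our communication lower bound uses pointer chasing~\cite{nw,yehudayoff}.

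\section{Preliminaries}
We consider $K$ clients and the problem
\begin{align*}
\min_{x\in\X\subset\R^d}\Big\{f(x)\coloneqq\frac1K\sum_{k=1}^Kf^{(k)}(x)\Big\},\qquad f^{(k)}(x)\coloneqq\E_{\xi\sim\mathcal D^{(k)}}[f^{(k)}(x;\xi)].
\end{align*}
As in~\cite{fedda}, a client can evaluate the gradient of one sample at two points.

An \emph{optimizer} $\A$ starts at a fixed $x_0\in\X$. It chooses $x_t\in\X$ as an arbitrary measurable function of a random seed and of the earlier answers $g_0,\dots,g_{t-1}$. In the \emph{centralized run}, the answers are
\begin{align}\label{eq:central}
g_t=\nabla f(x_t)+\sigma w_t,\qquad t=0,\dots,T-1,
\end{align}
where $T\ge2$, $\sigma>0$, and the $w_t\sim\N(0,I_d)$ are independent. This oracle is used in private and perturbed gradient methods and in Langevin algorithms. Gaussian noise is also a common model of minibatch noise~\cite{malladi}. A running example, for closed convex $\X$, is the centralized form of the momentum methods in~\cite{fedda}:
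\begin{align}\label{eq:adaptive}
\nu_t=(1-\alpha)\nu_{t-1}+\alpha g_t,\qquad x_{t+1}=\underset{x\in\X}{\arg\min}\Big\{\eta\langle\nu_t,x\rangle+\tfrac12(x-x_t)^TH_t(x-x_t)\Big\},
\end{align}
where $\nu_0=g_0$ and the matrix $H_t\succeq\rho I_d\succ0$ is any function of the history.

\begin{definition}
A protocol is \emph{$\gamma$-faithful} to $\A$ on $f$ if it outputs a sequence $(x_t,g_t)_{t<T}$ whose law is within total variation distance $\gamma$ of that of the centralized run.
\end{definition}
Thus every event about the trajectory has the same probability in both runs, up to $\gamma$.

In our framework one machine, the \emph{host}, runs $\A$. It can evaluate the gradient of a \emph{reference function} $f_0$ without communication. The host can be the server, with $f_0=0$, or a client, with $f_0$ its own empirical loss. The part of the gradient that it does not know is
\[
u(x)\coloneqq\nabla f(x)-\nabla f_0(x).
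\]

\section{Lossless Local Steps via Dyadic Dual Averaging}
In this section, we describe \textbf{FedDDA}. For $t\ge1$, let $h_t$ be the largest power of two dividing $t$, and let $t^-=t-h_t$. Set $h_0=T$. Define
\[
J_t=\{t,\dots,t+h_t-1\},\qquad v_t=u(x_t)-u(x_{t^-})\quad(t\ge1),\qquad v_0=u(x_0).
\]
The map $t\mapsto t^-$ clears the lowest nonzero binary digit. Hence, for $t<T$, the set $\mathcal P_t=\{i:t\in J_i\}$ is the chain $t,t^-,(t^-)^-,\dots,0$, and
\begin{align}\label{eq:telescope}
u(x_t)=\sum_{i\in\mathcal P_t}v_i,\qquad|\mathcal P_t|\le Q\coloneqq\lceil\log_2T\rceil+1 .
\end{align}
The correction $v_i$ is determined at the first step of $J_i$ and is used throughout $J_i$. We attach to it noise of variance $\sigma^2/Q$ per step. The average of the noisy correction over $J_i$ is a dual state with law
\[
\N(v_i,s_i^2I_d),\qquad s_i\coloneqq\sigma/\sqrt{Qh_i}.
\]
The deviations from this average do not depend on $v_i$, so the host can generate them alone. It needs the clients only to draw the average.

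The procedure is given in Algorithms~\ref{alg:host}--\ref{alg:draw}. With the constants $\delta,G,\bar L$ of Section~\ref{sec:ass}, its parameters are $\lambda_0=1$ and
\begin{align*}
p&=\big\lceil\log_2(5T^2/\gamma)\big\rceil, &\lambda_t&=\min\big\{1,\ 16\sqrt p\,\delta\pn{x_t-x_{t^-}}/s_t\big\},\\
\bar m&=1+\big\lceil4p\bar L^2/\delta^2\big\rceil, & m_t&=1+\big\lceil(96pG/s_t)^2\big\rceil .
\end{align*}

\begin{algorithm}[t]
\caption{\textbf{FedDDA}-Host}\label{alg:host}
\begin{algorithmic}[1]
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE Receive $x_t$ from $\A$ and compute $\lambda_t$;
\STATE If $\lambda_t<1$, set $m=\bar m$ and $\mu=0$. Otherwise set $m=m_t$ and $\mu=\textbf{Query}(t,m)$;
\STATE Set $z_t=\mu+s_t\cdot\textbf{Draw}(\lambda_t,V)$, where each copy of $V$ is a fresh $(\textbf{Query}(t,m)-\mu)/s_t$;
\STATE Draw $h_t$ independent $\N(0,\frac{\sigma^2}{Q}I_d)$ vectors and subtract their mean, obtaining $(b_{t,j})_{j\in J_t}$;
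\STATE Draw $w_t'\sim\N(0,I_d)$ and give $\A$ the answer
\[
g_t=\nabla f_0(x_t)+\sum_{i\in\mathcal P_t}(z_i+b_{i,t})+\sigma\sqrt{1-|\mathcal P_t|/Q}\;w_t' .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textbf{Query}$(t,m)$: one communication round}\label{alg:query}
\begin{algorithmic}[1]
\STATE The host broadcasts $x_t$ and $x_{t^-}$ (for $t=0$, omit every term involving $x_{t^-}$);
\STATE Client $k$ averages $\nabla f^{(k)}(x_t;\xi)-\nabla f^{(k)}(x_{t^-};\xi)$ over $\lceil m/K\rceil$ fresh samples;
\STATE {\bfseries Output:} the mean of these $K$ vectors, minus $\big(\nabla f_0(x_t)-\nabla f_0(x_{t^-})\big)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textbf{Draw}$(\lambda,V)$}\label{alg:draw}
\begin{algorithmic}[1]
\REPEAT
\STATE Draw $z\sim\N(0,I_d)$ and $n\sim\mathrm{Poisson}(2\lambda)$;
\STATE For $j=1,\dots,n$, obtain independent copies $V_j,V_j'$ of $V$, and let $\bar Y_j$ be the projection of $\langle V_j,z\rangle-\frac12\langle V_j,V_j'\rangle$ onto $[-\lambda,\lambda]$;
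\STATE Accept with probability $\prod_{j=1}^n\frac{\lambda+\bar Y_j}{2\lambda}$, where the empty product is $1$;
\UNTIL{accepted}
\STATE {\bfseries Output:} $z$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
If $\lambda_t<1$, then with probability $e^{-2\lambda_t}$ the first Poisson variable is zero and step $t$ is purely local. The optimizer is called once per step and does not see whether a round took place. No primal state or adaptive matrix is ever averaged.
\end{remark}

\begin{remark}
Since $\A$ is arbitrary, it may include any further noise that the host can generate, such as its own minibatch noise. We never use that $u$ is a gradient. Consequently a known noise covariance $\Sigma\succ0$ is covered by multiplying all gradients by $\Sigma^{-1/2}$.
\end{remark}

\section{Theoretical Analysis}
\subsection{Assumptions}\label{sec:ass}
The host knows constants $\delta>0$ and $G,\bar L\ge0$ for which the following hold for all $x,y\in\X$.

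\begin{assumption}[Smooth Residual]\label{ass:1}
$\|u(x)-u(y)\|\le\delta\pn{x-y}$.
\end{assumption}
For $f_0=0$ this is smoothness of the global loss, and the clients may be arbitrarily heterogeneous. For $f_0=f^{(1)}$ it is the usual second-order similarity, under which $\delta$ can be much smaller than the smoothness constant.

\begin{assumption}[Unbiased, Bounded and Smooth Sampling Noise]\label{ass:2}
The noise $n^{(k)}(x;\xi)=\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)$ has mean zero, and almost surely
\[
\|n^{(k)}(x;\xi)\|\le G,\qquad\|n^{(k)}(x;\xi)-n^{(k)}(y;\xi)\|\le\bar L\pn{x-y}.
\]
\end{assumption}
Exact local gradients correspond to $G=\bar L=0$.

\subsection{Fidelity and Complexity of \textbf{FedDDA}}
We measure the movement of the optimizer by its \emph{dyadic variation} and its expected path length,
\begin{align*}
\V=1+\sum_{t=1}^{T-1}\min\Big\{1,\frac{\delta\sqrt{h_t}}{\sigma}\pn{x_t-x_{t^-}}\Big\},\qquad\ell=\E\sum_{t=1}^{T-1}\pn{x_t-x_{t-1}}.
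\end{align*}
Both are evaluated along the \emph{centralized} run. The algorithm does not need to know them.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for every optimizer $\A$ and every $\gamma\in(0,1)$:
\begin{enumerate}
\item \textbf{FedDDA} is $\gamma$-faithful to $\A$ on $f$.
\item Its expected number of rounds $R$ satisfies
\[
R=O\big(\log(T/\gamma)\,\E\V\big),\qquad\E\V\le1+6\,T^{1/3}(\delta\ell/\sigma)^{2/3}.
\]
\item The expected number of stochastic gradients that each client computes in \textbf{Query} is
\[
O\Big(\frac{TG^2}{K\sigma^2}\log^4\frac T\gamma+\Big(1+\frac{\bar L^2}{K\delta^2}\log\frac T\gamma\Big)R\Big).
\]
\end{enumerate}
In addition, the host evaluates $\nabla f_0$ once per step.
\end{theorem}

For steps of length $O(T^{-1/2})$ and fixed $\delta/\sigma$, this gives $\tilde O(T^{2/3})$ rounds. For steps of length $O(T^{-3/4})$, it gives $\tilde O(T^{1/2})$ rounds. A centralized convergence proof usually bounds the movement, and then it also bounds the communication. We give two examples. In both, $f(x_0)-\inf_{\X}f\le\Delta$ and $0<\epsilon\le L\Delta$. The first uses the stationarity measure of~\cite{fedda}.

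\begin{corollary}[Adaptive methods with constraints]\label{cor:adaptive}
Let $f$ be $L$-smooth. Run~\eqref{eq:adaptive} with $T=\lceil(32L\Delta/\epsilon)^2\rceil$, $\alpha=T^{-1/2}$, $\eta=\rho\alpha/(2L)$ and $\sigma^2=L\Delta/d$. The centralized run satisfies
\[
\frac1T\sum_{t<T}\E\Big[\frac{\rho^2}{\eta^2}\|x_{t+1}-x_t\|^2+\|\nu_t-\nabla f(x_t)\|^2\Big]\le\epsilon,
\]
and \textbf{FedDDA} reproduces it in $\tilde O\big(1+(d\delta^2/L^2)^{1/3}L\Delta/\epsilon\big)$ expected rounds.
\end{corollary}
The dimension enters through the choice of $\sigma$. For the same reason, the first term of the gradient complexity is $\tilde O(dL\Delta G^2/(K\epsilon^2))$ here. The next corollary shows that the ambient dimension need not appear.

\begin{corollary}[Effective dimension]\label{cor:sgd}
Let $\X=\R^d$, $f_0=0$ and $-\mathbf L\preceq\nabla^2f\preceq\mathbf L$ for a known matrix $\mathbf L$. Put $L=\|\mathbf L\|$, $d_{\rm e}=\operatorname{tr}(\mathbf L)/L$ and $\pn{x}^2=x^T\mathbf Lx/L$. Run $x_{t+1}=x_t-\eta g_t$ with $\eta\le1/L$, $\sigma^2=\epsilon/(2\eta Ld_{\rm e})$ and $T=\lceil4\Delta/(\eta\epsilon)\rceil$. The centralized run satisfies $\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|^2\le\epsilon$, and \textbf{FedDDA} reproduces it in $\tilde O(\sqrt{d_{\rm e}}\,L\Delta/\epsilon)$ expected rounds.
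\end{corollary}

\begin{remark}
Apart from logarithms, $T$ and $\sigma$ enter the path-length bound only through $T/\sigma^2$. This ratio is constant when a diffusion is discretized more finely, or when more steps are taken within a fixed privacy budget. The logarithmic dependence on $\gamma$ also lets small failure probabilities transfer. For example, if the centralized trajectory is $(\varepsilon_0,\delta_0)$-differentially private, then the trajectory released by a trusted host is $(\varepsilon_0,\delta_0+(1+e^{\varepsilon_0})\gamma)$-differentially private.
\end{remark}

\begin{remark}
For partial participation, let \textbf{Query}$(t,m)$ take one sample from each of $m$ independent uniformly random clients. Parts 1 and 2 hold with the same proof if Assumption~\ref{ass:2} holds for $\nabla f^{(k)}(x;\xi)-\nabla f(x)$ with random $(k,\xi)$.
\end{remark}

\subsection{Optimality of \textbf{FedDDA}}
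In this subsection $\gamma\le1/10$. We call a protocol \emph{gradient-based} if the host knows $f_0$ and learns about $f$ only through gradients at points that it selects. \textbf{FedDDA} is of this kind, with at most two points per round. The first lower bound applies to each optimizer that makes steady progress in some direction.

\begin{theorem}\label{thm:query}
Fix $\A$, $f_0$, a unit vector $e$ and numbers $r,\ell>0$. Suppose that, with probability at least $1/2$, the centralized run on $f_0$ satisfies
\[
\langle e,x_{T-1}-x_0\rangle\ge\ell\quad\text{and}\quad|\langle e,x_t-x_{t-1}\rangle|\le r\ \text{ for all }1\le t<T .
\]
Consider a gradient-based protocol, with exact gradients, that is $\gamma$-faithful to $\A$ on every $f$ satisfying Assumption~\ref{ass:1}. On $f=f_0$, it queries at least $\frac14\lfloor\ell/\omega\rfloor$ points in expectation, where $\omega=\max\{2r,\,12(r\sigma^2/\delta^2)^{1/3}\}$.
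\end{theorem}

When $r=O(\ell/T)$, we have $\ell/\omega=\Omega(\min\{T,\RR\})$. For example, take gradient descent on $f_0(x)=-ax$ in one dimension, with $a\ge2\sigma\sqrt{2\log(4T)}$. With probability at least $1/2$, all steps lie in $[\eta a/2,3\eta a/2]$. The hypothesis then holds with $\ell=(T-1)\eta a/2$ and $r=3\ell/(T-1)$, and the expected path length is at most $3\ell$. So Theorem~\ref{thm:main} is tight for gradient descent, up to its logarithm.

Clients could try to do better by running local optimizers and sending other messages. The next theorem rules this out. In a \emph{general protocol}, each client knows its loss completely and has unlimited computation and shared randomness. In each round, every client broadcasts a self-delimiting message. Any one party may produce the output.

\begin{theorem}\label{thm:comm}
Let $\delta,\ell,\sigma>0$, let $B\ge1$ be an integer, and let $d\ge40\log(10TB)$. There are an optimizer whose path length never exceeds $\ell$, and a family of two-client problems with $\delta$-smooth losses, for which the following holds. Every general protocol that sends at most $B$ bits in total and is $\gamma$-faithful on the family uses, on some member, at least
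\[
c\min\Big\{T,\ \frac{T^{1/3}(\delta\ell/\sigma)^{2/3}}{\log^{1/3}(TB)}\Big\}-1
\]
rounds in expectation. Here $c>0$ is an absolute constant.
\end{theorem}

Finally, both the random schedule and the leading term of the gradient complexity are necessary.

\begin{proposition}\label{prop:more}
Let $d=1$ and $f_0=0$. Consider a gradient-based protocol that is $\gamma$-faithful on all problems satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}.
\begin{enumerate}
\item Let the optimizer be $x_t=t\ell/T$. If the protocol queries only the iterates of a fixed set of $q\ge1$ steps, then $q\ge\min\{T/2,\ \sqrt T\delta\ell/(96\gamma\sigma)\}$.
\item For every optimizer, if $TG^2\ge64\sigma^2$, then on some problem the clients together draw at least $TG^2/(40\sigma^2)$ samples in expectation.
\end{enumerate}
\end{proposition}

\section{Conclusion}
We proposed FedDDA, which federates an optimizer by reproducing the law of its dual states and leaves its update rule untouched. Under Gaussian gradient noise, we showed that $\tilde\Theta(\min\{T,T^{1/3}(\delta\ell/\sigma)^{2/3}\})$ rounds are necessary and sufficient in the worst case. The framework requires known bounds $\delta,G,\bar L$, and it does not reproduce the non-Gaussian noise of a pooled minibatch. The cost of that stronger task remains open. Our results are theoretical, and we have not evaluated the method experimentally.

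\newpage
\appendix
\section{Proof of Theorems}

\subsection{Preliminary Propositions}
\begin{proposition}\label{prop:moment}
Let $X_1,\dots,X_n$ be independent mean-zero random vectors with $\|X_i\|\le a$. For $p\ge2$, we have $\|\frac1n\sum_iX_i\|_p\le2a\sqrt{p/n}$.
\end{proposition}
\begin{proof}
Symmetrization gives $\|\sum_iX_i\|_p\le2\|\sum_i\varepsilon_iX_i\|_p$, where the $\varepsilon_i$ are independent signs. Conditionally on the $X_i$, the Khintchine--Kahane inequality bounds the last norm by $\sqrt{p-1}\,(\sum_i\|X_i\|^2)^{1/2}\le a\sqrt{pn}$.
\end{proof}

\begin{proposition}\label{prop:length}
Let $y_0,\dots,y_{T-1}$ be vectors and $A=\sum_{t\ge1}\pn{y_t-y_{t-1}}$. Then
\[
\sum_{t=1}^{T-1}\min\big\{1,\sqrt{h_t}\,\pn{y_t-y_{t^-}}\big\}\le6\,T^{1/3}A^{2/3}.
\]
\end{proposition}
\begin{proof}
We may assume $A>0$. Fix a power of two $h$. At most $T/h$ indices $1\le t<T$ have $h_t=h$, and their intervals $[t-h,t]$ are disjoint. They contribute at most $\min\{T/h,A\sqrt h\}$. Put $h_*=(T/A)^{2/3}$. Summing the two geometric series on either side of $h_*$ gives at most
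\[
\frac{2T}{h_*}+\frac{A\sqrt{h_*}}{1-2^{-1/2}}\le6\,T^{1/3}A^{2/3}.\qedhere
\]
\end{proof}

\subsection{Sampling One Dual State}
\begin{lemma}\label{lem:draw}
For $\lambda\in[0,1]$ and any $V$, \textbf{Draw}$(\lambda,V)$ uses at most $30\lambda$ copies of $V$ in expectation. If $p\ge2$ and $\|V\|_p\le\lambda/(8\sqrt p)$, then its output is within total variation distance $4\cdot2^{-p}$ of $\N(\E V,I_d)$.
\end{lemma}
\begin{proof}
A trial is accepted whenever $n=0$, which has probability at least $e^{-2}$. A trial uses $4\lambda$ copies on average. Wald's identity bounds the expected total by $4e^2\lambda\le30\lambda$.

If $\lambda=0$, the moment condition forces $V=0$ and the second claim is immediate. Let $\lambda>0$, $v=\E V$ and $b=\lambda/(8\sqrt p)$. For independent $z,V,V'$, put $Y=\langle V,z\rangle-\frac12\langle V,V'\rangle$, and let $\bar Y$ be its projection onto $[-\lambda,\lambda]$. Define
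\[
y(z)=\E[Y\mid z]=\langle v,z\rangle-\tfrac12\|v\|^2,\qquad\bar y(z)=\E[\bar Y\mid z].
\]
By the Poisson generating function, the acceptance probability given $z$ is
\[
\E\Big[\Big(\frac{\lambda+\bar y(z)}{2\lambda}\Big)^n\,\Big|\,z\Big]=e^{\bar y(z)-\lambda}.
\]
Let $\varphi$ be the standard Gaussian density. The output density is proportional to $\varphi e^{\bar y}$, and the density of $\N(v,I_d)$ is $\varphi e^y$. Normalizing $\varphi e^{\bar y}$ changes it in $L^1$ by $|1-\E e^{\bar y}|\le\E|e^y-e^{\bar y}|$. So the total variation distance is at most
\[
\E|e^y-e^{\bar y}|\le\E\big[(e^y+e^{\bar y})|y-\bar y|\big]\le\big(e^{\|v\|^2/2}+e\big)\|y-\bar y\|_2\le4\|Y-\bar Y\|_2 .
\]
Here we used Cauchy--Schwarz, $\E e^{2y}=e^{\|v\|^2}$, $\bar y\le1$, $\|v\|\le1/8$ and Jensen's inequality.

Given $V$, the variable $\langle V,z\rangle$ is $\N(0,\|V\|^2)$. Therefore $\|Y\|_p\le b\sqrt p+b^2/2\le\lambda/4$, and
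\[
\E|Y-\bar Y|^2\le\E\big[Y^2\mathbf 1_{|Y|>\lambda}\big]\le\lambda^{2-p}\,\E|Y|^p\le4^{-p}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Condition on the history of Algorithm~\ref{alg:host} up to line 2 of step $t$. Then the law of $z_t$ is within total variation distance $5\cdot2^{-p}$ of $\N(v_t,s_t^2I_d)$, and the step uses at most $31\lambda_t$ rounds in expectation.
\end{lemma}
\begin{proof}
The bound on rounds follows from Lemma~\ref{lem:draw}, because $\mu$ costs a round only when $\lambda_t=1$. Let $U$ be an output of \textbf{Query}$(t,m)$. Then $U-v_t$ is the mean of $K\lceil m/K\rceil\ge m$ independent mean-zero terms. By Assumption~\ref{ass:2}, each term has norm at most $2G$, and for $t\ge1$ also at most $\bar L\pn{x_t-x_{t^-}}$.

Suppose $\lambda_t<1$. Assumption~\ref{ass:1}, Proposition~\ref{prop:moment} and the choice of $\bar m$ give
\[
\|U\|_p\le\big(\delta+2\bar L\sqrt{p/\bar m}\big)\pn{x_t-x_{t^-}}\le2\delta\pn{x_t-x_{t^-}}=\frac{s_t\lambda_t}{8\sqrt p}.
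\]
So Lemma~\ref{lem:draw} applies to $V=U/s_t$.

Suppose $\lambda_t=1$. Proposition~\ref{prop:moment} and the choice of $m_t$ give
\[
\|U-v_t\|_p\le4G\sqrt{p/m_t}\le\frac{s_t}{24\sqrt p}.
\]
The vector $\mu$ is an independent copy of $U$. By Markov's inequality, $\|\mu-v_t\|\le s_t/(12\sqrt p)$ except with probability $2^{-p}$. Given such a $\mu$, the vector $V=(U-\mu)/s_t$ has mean $(v_t-\mu)/s_t$ and satisfies $\|V\|_p\le1/(8\sqrt p)$. By Lemma~\ref{lem:draw}, the conditional law of $z_t$ is within $4\cdot2^{-p}$ of $\N(v_t,s_t^2I_d)$. Averaging over $\mu$ proves the claim.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{lemma}\label{lem:ideal}
Replace lines 3 and 4 of Algorithm~\ref{alg:host} by an exact draw $z_t\sim\N(v_t,s_t^2I_d)$. The resulting sequence $(x_t,g_t)_{t<T}$ has exactly the law of the centralized run.
\end{lemma}
\begin{proof}
Write $z_i=v_i+s_i\zeta_i$, where the $\zeta_i$ are standard Gaussian vectors, independent of each other and of all other random inputs. Put $n_{i,j}=s_i\zeta_i+b_{i,j}$ for $j\in J_i$. This family is jointly Gaussian with mean zero, different values of $i$ are independent, and
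\[
\operatorname{Cov}(n_{i,j},n_{i,j'})=\frac{\sigma^2}{Q}\Big(\frac1{h_i}+\mathbf 1_{j=j'}-\frac1{h_i}\Big)I_d=\frac{\sigma^2}{Q}\mathbf 1_{j=j'}I_d .
\]
Hence all the $n_{i,j}$ are independent. By~\eqref{eq:telescope},
\[
g_t=\nabla f(x_t)+\sum_{i\in\mathcal P_t}n_{i,t}+\sigma\sqrt{1-|\mathcal P_t|/Q}\;w_t' .
\]
The noise term has law $\N(0,\sigma^2I_d)$. Different values of $t$ use disjoint sets of variables, and these are independent of the seed of $\A$. This is~\eqref{eq:central}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Couple Algorithm~\ref{alg:host} with the process of Lemma~\ref{lem:ideal}, using the same seed for $\A$ and the same $b_{i,j}$ and $w_t'$. While the two processes agree, Lemma~\ref{lem:step} lets us couple their next values of $z_t$ with failure probability at most $5\cdot2^{-p}$. So the trajectories differ with probability at most $5T2^{-p}\le\gamma/T$. This proves Part 1.

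The sum $\sum_t\lambda_t$ is a function of the trajectory with values in $[0,T]$. Its expectations under the two processes therefore differ by at most $\gamma$. On every trajectory, $\sum_t\lambda_t\le16\sqrt{pQ}\,\V\le16p\V$, since $Q\le p$. By Lemma~\ref{lem:step},
\[
R\le31\,(16p\,\E\V+1).
\]
Proposition~\ref{prop:length} with $y_t=\delta x_t/\sigma$, followed by Jensen's inequality, gives the bound on $\E\V$. This proves Part 2.

A call of \textbf{Query}$(t,m)$ costs each client at most $2(1+m/K)$ gradients. The calls with $m=\bar m$ therefore cost $O\big((1+p\bar L^2/(K\delta^2))R\big)$ in expectation. Step $t$ makes at most $31$ calls with $m=m_t$ in expectation. Since $\sum_{t<T}h_t\le QT$, these calls cost
\[
O\Big(R+\sum_{t<T}\frac{p^2Qh_tG^2}{K\sigma^2}\Big)=O\Big(R+\frac{p^2Q^2TG^2}{K\sigma^2}\Big).
\]
This proves Part 3.
\end{proof}

\subsection{Proof of the Corollaries}
All expectations in this subsection refer to the centralized run.

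\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
The convergence argument is the standard one for momentum methods. Put $\beta=\eta/\rho=\alpha/(2L)$, $a_t=\|x_{t+1}-x_t\|/\beta$ and $e_t=\nu_t-\nabla f(x_t)$. The optimality condition of~\eqref{eq:adaptive} gives $\langle\nu_t,x_{t+1}-x_t\rangle\le-\beta a_t^2$. Smoothness, Young's inequality and $L\beta\le1/2$ then give
\[
f(x_{t+1})\le f(x_t)-\tfrac\beta4a_t^2+\tfrac\beta2\|e_t\|^2 .
\]
Next, $e_{t+1}=(1-\alpha)\big(e_t+\nabla f(x_t)-\nabla f(x_{t+1})\big)+\alpha\sigma w_{t+1}$, where we extend the run by one step. The gradient difference has norm at most $\alpha a_t/2$, so
\[
\E\|e_{t+1}\|^2\le(1-\alpha)\E\|e_t\|^2+\tfrac\alpha4\E a_t^2+\alpha^2L\Delta,\qquad\E\|e_0\|^2=L\Delta .
\]
Let $\bar a$ and $\bar e$ be the averages of $\E a_t^2$ and $\E\|e_t\|^2$ over $t<T$. Summing the two inequalities yields
\[
\bar a\le\frac{8L\Delta}{\sqrt T}+2\bar e,\qquad\bar e\le\frac{2L\Delta}{\sqrt T}+\frac{\bar a}4 .
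\]
Thus $\bar a\le24L\Delta/\sqrt T$ and $\bar e\le8L\Delta/\sqrt T$, and $\bar a+\bar e\le\epsilon$. Moreover $\ell\le\beta T\sqrt{\bar a}$, so $\delta\ell/\sigma\le\sqrt{6d}\,(\delta/L)\,T^{1/4}$. Theorem~\ref{thm:main} gives $\E\V\le1+6(6d\delta^2/L^2)^{1/3}\sqrt T$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Every Hessian has the form $\mathbf L^{1/2}M\mathbf L^{1/2}$ with $\|M\|\le1$, so Assumption~\ref{ass:1} holds with $\delta=L$. Taylor's formula and $\eta\le1/L$ give
\[
\E f(x_{t+1})\le\E f(x_t)-\tfrac\eta2\E\|\nabla f(x_t)\|^2+\tfrac12\eta^2\sigma^2Ld_{\rm e},
\]
and summing proves the stationarity bound.

Write $x_t-x_0$ as the sum of a drift part $-\eta\sum_{i<t}\nabla f(x_i)$ and a noise part $-\eta\sigma\sum_{i<t}w_i$. The quantity $\V-1$ is subadditive in the path, so we treat the parts separately. The drift part has expected length at most $\eta T\sqrt\epsilon$. By Proposition~\ref{prop:length}, it contributes at most $6(2d_{\rm e})^{1/3}L\eta T$. An increment of the noise part over $h$ steps has expected seminorm at most $\eta\sigma\sqrt{hd_{\rm e}}$. Hence each of the at most $Q$ values of $h$ contributes at most $\sqrt{d_{\rm e}}L\eta T$. Finally $L\eta T\le5L\Delta/\epsilon$ and $d_{\rm e}\ge1$, and Theorem~\ref{thm:main} applies.
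\end{proof}

\subsection{Proof of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:query}]
Put $\chi(x)=\langle e,x-x_0\rangle$. For $0\le j<\lfloor\ell/\omega\rfloor$, let $\phi_j$ be a function of $\chi(x)$ with
\[
\nabla\phi_j(x)=\delta\,\big(\min\{\chi(x)-j\omega,\ (j+1)\omega-\chi(x)\}\big)_+\,e .
\]
These gradients are $\delta$-Lipschitz, and they are nonzero on disjoint open slabs. Let $P$ and $P_j$ be the laws of the centralized runs on $f_0$ and $f_0+\phi_j$. Put $c_t=\nabla\phi_j(x_t)/\sigma$ and $S=\sum_t\|c_t\|^2$. Under $P$, the likelihood ratio is
\[
\Lambda=\frac{dP_j}{dP}=\exp\Big(\sum_t\langle c_t,w_t\rangle-\frac S2\Big).
\]
Since $c_t$ is determined before $w_t$ is drawn, $\sqrt\Lambda\,e^{S/8}=\prod_t\exp(\langle c_t/2,w_t\rangle-\|c_t\|^2/8)$ has mean one.

On the event in the hypothesis, the iterates cross the middle half of slab $j$ with steps of size at most $r$. So at least $\lfloor\omega/(2r)\rfloor\ge\omega/(4r)$ of them lie in it. There $\|\nabla\phi_j\|\ge\delta\omega/4$, and hence $S\ge\delta^2\omega^3/(64r\sigma^2)\ge27$. Consequently
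\[
1-\TV(P,P_j)=\E_P\min\{1,\Lambda\}\le P(S<27)+\E_P\big[\sqrt\Lambda\,\mathbf 1_{S\ge27}\big]\le\tfrac12+e^{-27/8}\le0.55 .
\]
By faithfulness, the output laws of the protocol on $f_0$ and on $f_0+\phi_j$ are at distance at least $0.45-2\gamma\ge1/4$. Let all clients hold the same loss, and run the protocol on both problems with the same randomness. The two executions agree until slab $j$ is queried. So on $f_0$, slab $j$ is queried with probability at least $1/4$. Summing over the disjoint slabs completes the proof.
\end{proof}

The next lemma is a weak form of the pointer chasing bound~\cite{nw,yehudayoff}. We include the standard argument, adapted to simultaneous messages.

\begin{lemma}\label{lem:pointer}
Let $S_1,S_2$ be disjoint sets of size $N$. Client 1 holds a uniformly random map $\pi:S_1\to S_2$, and client 2 holds an independent uniformly random map $\pi:S_2\to S_1$. Fix $a_0\in S_1$ and let $a_{j+1}=\pi(a_j)$. If a protocol has $k-1$ rounds and sends at most $B'$ bits, then any function of its messages equals $a_k$ with probability at most
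\[
\frac1N+k\sqrt{\frac{B'+k\log_2N}{2N}} .
\]
\end{lemma}
\begin{proof}
Fix the randomness of the protocol. Let $\Pi_j$ consist of the messages of rounds $1,\dots,j$ together with $a_1,\dots,a_j$. Given $\Pi_{j-1}$, each new item in $\Pi_j$ depends on the input of only one client. By induction, the two inputs are independent given $\Pi_j$. Let $\varepsilon_j$ be the expected total variation distance between the law of $a_{j+1}$ given $\Pi_j$ and the uniform law. Then $\varepsilon_0=0$.

Let $j\ge1$, and suppose $a_j\in S_1$; the other case is symmetric. Given $\Pi_{j-1}$, the pointer $a_j$ depends only on the input of client 2. Let $\Xi$ consist of $\Pi_{j-1}$ and the message of client 1 in round $j$. By conditional independence, the input of client 1 has the same law given $\Pi_j$ as given $\Xi$. Likewise, $a_j$ has the same law given $\Xi$ as given $\Pi_{j-1}$. Let $D(\Xi,a)\in[0,1]$ be the distance of the law of $\pi(a)$ given $\Xi$ from uniform. Then
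\[
\varepsilon_j=\E D(\Xi,a_j)\le\varepsilon_{j-1}+\frac1N\sum_{a\in S_1}\E D(\Xi,a)\le\varepsilon_{j-1}+\Big(\frac1{2N}\sum_{a\in S_1}I(\pi(a);\Xi)\Big)^{1/2},
\]
by the inequalities of Pinsker and Jensen. The values $\pi(a)$ are independent, so the sum of mutual informations is at most the entropy of $\Xi$, which is at most $B'+k\log_2N$. Finally, a function of $\Pi_{k-1}$ equals $a_k$ with probability at most $1/N+\varepsilon_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
For a small absolute constant $c_1>0$, put
\[
N=(10TB)^4,\qquad k=\Big\lfloor\min\Big\{T,\ c_1\Big(\frac{T\delta^2\ell^2}{\sigma^2\log(TB)}\Big)^{1/3}\Big\}\Big\rfloor .
\]
We show that more than $(k-2)/4$ rounds are needed, which implies the theorem. We may assume $k\ge3$.

\emph{The losses.} By the Gilbert--Varshamov bound, $\{\pm d^{-1/2}\}^d$ contains at least $e^{d/8}\ge2N$ unit vectors with pairwise distances at least $1$. Choose such vectors $\theta_a$ for $a\in S_1\cup S_2$. Put $\omega=\ell/(2k)$ and $\kappa=\delta\omega/24$. Given the maps $\pi$, define
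\[
f^{(i)}(x)=\sum_{a\in S_i}\kappa\,\langle\theta_{\pi(a)},x-\omega\theta_a\rangle\;\psi\Big(\frac{2(x-\omega\theta_a)}{\omega}\Big),\qquad\psi(y)=(1-\|y\|^2)_+^2 .
\]
The summands are continuously differentiable and vanish outside disjoint open balls. In the unit ball, $\|\nabla\psi\|\le2$ and $\|\nabla^2\psi\|\le8$. So each summand has Hessian norm at most $(2\kappa/\omega)(2\cdot2+8)=\delta$ in its ball, and both losses are $\delta$-smooth. Also $\nabla f(\omega\theta_a)=\frac\kappa2\theta_{\pi(a)}$.

\emph{The optimizer.} It starts at $\omega\theta_{a_0}$ and runs $k$ stages of $I=\lfloor T/k\rfloor\ge T/(2k)$ steps. During a stage it stays in place and averages the answers. It then finds the index $a$ for which $\frac\kappa2\theta_a$ is nearest to this average, and moves to $\omega\theta_a$. After stage $k$ it stays in place. Its path length is at most $2\omega k=\ell$.

In the centralized run, each average has noise $\N(0,\frac{\sigma^2}{I}I_d)$, and the candidates are at least $\kappa/2$ apart. So the decoded indices are $a_1,\dots,a_k$, except with probability at most
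\[
2Nk\exp\Big(-\frac{I\kappa^2}{32\sigma^2}\Big)\le2Nk\exp\Big(-\frac{T\delta^2\ell^2}{64\cdot48^2\,k^3\sigma^2}\Big)\le\frac1{10}.
\]
The last inequality holds for small enough $c_1$, because $\log(20Nk)=O(\log(TB))$.

\emph{The reduction.} Suppose a faithful protocol uses at most $(k-2)/4$ rounds in expectation on every member of the family. Stop it after $k-2$ rounds. In one more round, the party with the output announces the last decoded index. By Markov's inequality and faithfulness, this index equals $a_k$ with probability at least $1-\frac14-\frac1{10}-\gamma>\frac12$.

On the other hand, Lemma~\ref{lem:pointer} applies with $B'=B+\lceil\log_2(2N)\rceil$. Since $k\le T$ and $\log_2N\le40TB$, we have $B'+k\log_2N\le100T^2B$. The success probability is therefore at most $1/N+1/\sqrt{200}<\frac12$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:more}]
For Part 1, suppose $q\le T/2$, and let $F$ be the set of queried iterates. With exact gradients, the protocol cannot distinguish $f'=0$ from $f'(x)=\delta\operatorname{dist}(x,F)$. At most $q(T/(4q)+1)\le3T/4$ iterates are within distance $\ell/(8q)$ of $F$. Hence the two centralized answer sequences are Gaussian vectors with covariance $\sigma^2I_T$, whose means are at distance $\sigma D$ with $D\ge\sqrt T\delta\ell/(16q\sigma)$. Their total variation distance is $2\Phi(D/2)-1$, where $\Phi$ is the standard normal distribution function. It must be at most $2\gamma\le1/5$. This forces $D\le6\gamma$, which is the claim.

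For Part 2, let every client have $f^{(k)}(x;\xi)=\xi x$ with $\xi\in\{\pm G/2\}$. Compare the problem with $\E\xi=0$ to the one with $\E\xi=\mu\coloneqq2\sigma/\sqrt T\le G/4$. Both satisfy the assumptions. The centralized answer sequences are at distance $2\Phi(1)-1>0.68$, so the two output laws of the protocol are at distance at least $0.48$. By Pinsker's inequality, their relative entropy is at least $0.46$. One sample has relative entropy
\[
-\tfrac12\log(1-4\mu^2/G^2)\le\frac{4\mu^2}{G^2}=\frac{16\sigma^2}{TG^2}.
\]
By the chain rule and data processing, the expected number of samples on the first problem is at least $0.46\,TG^2/(16\sigma^2)\ge TG^2/(40\sigma^2)$.
\end{proof}

\end{document}
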